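# It Is the Probit Approximation That Fixes Overconfidence in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Laplace approximation followed by the probit formula keeps the confidence of a binary ReLU classifier below one far from the data. This does not tell us whether the remaining confidence is deserved. We measure overconfidence as test log-loss minus predictive entropy, and prove that with $m$ training points the method's overconfidence is at most $\tilde O(m^{-1/3})$ with high probability. The bound holds for every data distribution, however far away its inputs lie, and for deep networks trained on the same points. The exponent is sharp. The Bayesian prediction that the method is meant to approximate has no such guarantee: its worst-case overconfidence does not tend to zero.

The separation persists for $d$ fixed features of norm at most $R$. There the method has excess log-loss $O((d+B^2R^2)\log m/m)$ against all last layers of norm at most $B$. Exact Bayesian prediction has excess log-loss $\Omega(m^{-1/2})$ *for every prior*, already when $d=2$ and $BR=\log^2m$. Integrating the Laplace Gaussian exactly gives a fast rate if its covariance is multiplied by more than two, and fails to if it is multiplied by less.

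## 1. Introduction

A classifier's confidence is useful only if it reflects the errors that the classifier goes on to make. Point-estimated ReLU networks fail this requirement badly. Hein et al. (2019) showed that their confidence at $\delta x$ tends to one as $\delta\to\infty$, for almost every $x$.

Kristiadi et al. (2020) analyzed an inexpensive remedy. One places a Laplace approximation on the trained weights, possibly only on the last layer, and evaluates the predictive integral by the probit formula (Spiegelhalter & Lauritzen, 1990; MacKay, 1992). They proved that the limiting confidence is then below one, and took this as evidence that a small amount of Bayesian inference yields calibrated uncertainty. The method has since become a standard tool (Daxberger et al., 2021).

Their theorem leaves two questions open. The first is whether the method is overconfident on test data. The theorem does not involve test labels, and its bound can approach one as the training set grows. The second is which ingredient is responsible. The probit formula is usually regarded as a numerical shortcut, so one would expect the exact integral, or the exact posterior, to do at least as well.

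We answer both questions without assuming that the model is correct. The method does control overconfidence, and it does so because the probit formula *differs* from the Bayesian integral. Our contributions are as follows.

(i) We bound the overconfidence of last-layer and all-layer Laplace approximations with the probit formula, uniformly over all data distributions, at a rate that is sharp in $m$ up to logarithms.

(ii) For fixed bounded features, we show that the same predictor has overconfidence $O(d/m)$ and a fast excess log-loss.

(iii) We show that exact Bayesian prediction has neither the guarantee in (i) nor the fast excess log-loss in (ii), and that for the Laplace Gaussian the shortfall in (ii) is a factor of two in the covariance.

| Predictor | Worst-case overconfidence, arbitrary inputs | Worst-case excess log-loss, $d=2$, $BR=\log^2 m$ |
|---|---|---|
| MAP | unbounded | $\Omega(m^{-1/2})$ |
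| Laplace, exact integral | $\Omega(1)$ | $\Omega(m^{-1/2})$ |
| Exact posterior | $\Omega(1)$ | $\Omega(m^{-1/2})$ |
| Laplace, probit formula | $\tilde\Theta(m^{-1/3})$ | $\tilde O(m^{-1})$ |

*Table 1. Dependence on the sample size. The conditions on the priors are stated in the theorems.*

Section 2 sets up the problem and states the results. Section 3 compares them with earlier work, and Section 4 presents the distributions behind the lower bounds. All proofs are in Appendix A.

## 2. Analysis

### 2.1 Preliminaries

**Definitions.** The dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^m$, with $m\ge3$, is drawn i.i.d. from a distribution $P$ on $\mathbb R^n\times\{\pm1\}$. Let
$$\sigma(t)=1/(1+e^{-t}),\qquad \ell(t)=-\log\sigma(t),\qquad \kappa=\pi/8 .$$
The letter $\xi$ denotes a standard normal variable, and $C$ a universal constant that may change from line to line.

A ReLU network $f_\theta$ consists of $L$ affine layers with ReLUs between them. It has at most $p$ parameters and at most $p$ hidden units. We write $f_\theta(x)=w^\top\phi(x)$, where $w\in\mathbb R^d$ is the last layer. An output bias counts as the weight of a constant feature.

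We call a parameter vector $\mu$ *trained with weight decay* $\lambda>0$ if the gradient of
$$\sum_{i=1}^m\ell(y_if_\theta(x_i))+\frac\lambda2\|w\|^2$$
with respect to $w$ vanishes at $\mu$. Nothing is required of the other layers. In particular, a MAP estimate under a centered isotropic Gaussian prior is trained.

Choose any set of parameters that contains the last layer. Let $J(x)$ be the gradient of $f_\theta(x)$ with respect to these parameters at $\mu$, with the convention $\mathrm{ReLU}'(0)=0$. The Laplace covariance with prior variance $\sigma_0^2$, and the resulting logit variance, are
$$\Sigma=(H+\sigma_0^{-2}I)^{-1},\qquad H=\sum_{i=1}^m\sigma'(f_\mu(x_i))J(x_i)J(x_i)^\top,\qquad v(x)=J(x)^\top\Sigma J(x).$$
Here $H$ is the generalized Gauss–Newton matrix. It is the exact Hessian when only the last layer is chosen.

We compare three predictors:
$$q_{\rm probit}(y\mid x)=\sigma(y\,z(x)),\qquad z(x)=\frac{f_\mu(x)}{\sqrt{1+\kappa v(x)}},\tag{1}$$
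$$q_\tau(y\mid x)=\mathbb E\,\sigma\big(yf_\mu(x)+\sqrt{\tau v(x)}\,\xi\big),\tag{2}$$
$$q_\Pi(y\mid x)=\int\sigma(yf_\theta(x))\,\Pi(d\theta\mid\mathcal D).\tag{3}$$
Thus $q_0$ is the point estimate and $q_1$ is the integral that (1) approximates. The predictor $q_\Pi$ is the exact posterior predictive under a prior $\Pi$.

**Problem statement.** For the last-layer approximation, Kristiadi et al. (2020, Theorem 2.4) proved that
$$\lim_{\delta\to\infty}|z(\delta x)|\le\|w\|\big/\sqrt{\kappa\,\lambda_{\min}(\Sigma)}.$$
We want a guarantee that relates confidence to outcomes. For a predictor $q$, let $\mathrm{NLL}(q)=\mathbb E_P[-\log q(y\mid x)]$, and define its *overconfidence* by
$$\mathrm{OC}(q)=\mathrm{NLL}(q)-\mathbb E_P\big[\mathrm{Ent}(q(\cdot\mid x))\big],$$
where $\mathrm{Ent}$ is Shannon entropy. This is the loss that $q$ suffers minus the loss that it expects to suffer (cf. Braverman et al., 2020). It vanishes for calibrated predictors.

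If $q(y\mid x)=\sigma(yz(x))$, a direct calculation gives
$$\mathrm{OC}(q)=\mathbb E_P\,\chi(yz(x)),\qquad \chi(t)=t\,\ell'(t)=-t\,\sigma(-t).\tag{4}$$
By convexity of $\ell$, dividing the logits by a temperature $T\ge1$ lowers the test loss by at most $\max\{\mathrm{OC}(q),0\}$.

We begin by observing that training itself caps the probit logit. The cap does not depend on the architecture, the weights or the input.

**Proposition 2.1 (Uniform cap).** *If $\mu$ is trained with weight decay $\lambda$ and $\sigma_0^2\ge1/\lambda$, then $f_\mu(x)^2\le m\,v(x)$ for every $x$. In particular $|z(x)|\le\sqrt{m/\kappa}$.*

The Laplace approximation proper has $\sigma_0^2=1/\lambda$. The inequality also allows the prior variance to be increased after training.

### 2.2 Main Results

Our first theorem needs no bound on the inputs, no moments, and no relation between $P$ and the network.

**Theorem 2.2 (The probit formula controls overconfidence).** *Let $P$ be any distribution, let $\rho\in(0,1)$, and suppose that*
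$$\Gamma:=\frac{pL\log m+\log(1/\rho)}{\sqrt m}\le1 .$$
*With probability at least $1-\rho$ over $\mathcal D$,*
$$\mathrm{OC}(q_{\rm probit})\le C\,\Gamma^{2/3}.$$
*This holds simultaneously for all $\lambda>0$, all $\mu$ trained with weight decay $\lambda$, all $\sigma_0^2\ge1/\lambda$, and all sets of parameters that contain the last layer.*

*Conversely, take $f_w(x)=w\,\mathrm{ReLU}(x)$ and $\lambda=\sigma_0^2=1$. There is a $c>0$ such that, for every large $m$, some distribution gives $\mathrm{OC}(q_{\rm probit})\ge c\,m^{-1/3}$ with probability at least $1/10$.*

Because the bound is simultaneous, the features may be learned from $\mathcal D$, and the hyperparameters may be tuned in any way within the stated range. If the feature map is fixed in advance, one can treat $\phi(x)$ as the input, and $pL$ becomes $d$.

One might suppose that (1) inherits this property from the posterior. The next theorem shows that the posterior does not have it.

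**Theorem 2.3 (Exact integration does not).** *Let $q$ be either of the following predictors.*

*(a) The exact predictive $q_\Pi$ of a ReLU network without biases, under any fixed prior $\Pi$ for which $f_\theta(x_0)$ is not almost surely zero at some input $x_0$.*

*(b) The predictor $q_\tau$ for $f_w(x)=w\,\mathrm{ReLU}(x)$, with any fixed $\tau\ge0$ and fixed $\sigma_0^2=1/\lambda$.*

*Then there is a $c>0$ such that, for every $K>0$, some sequence of distributions satisfies*
$$\liminf_{m\to\infty}\ \Pr\big(\mathrm{OC}(q)\ge cK\big)\ge e^{-K}.$$
*For $q_0$, the constant $c$ can be taken arbitrarily large.*

The difference lies in the tails. Far from the data, the Bayesian integral can give the opposite label a probability of $e^{-cm}$. An event of probability $1/m$, which the training set can easily miss, then costs a constant. The probit formula never assigns less than $e^{-C\sqrt m}$.

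### 2.3 Last-layer Laplace Approximations

Theorem 2.2 is one-sided, since a predictor that always answers $1/2$ is never overconfident. Its proof also uses (1) mainly as a soft clip on large logits. We now show that the formula does more: it yields accurate probabilities, and it outperforms exact Bayesian prediction in the worst case even when no input is far away.

Throughout this subsection, $\phi$ is fixed independently of $\mathcal D$ and $\|\phi(x)\|\le R$ almost surely. Only $w$ is inferred, and $\lambda=1/\sigma_0^2$. We write
$$\varepsilon=\sigma_0^2R^2,\qquad \mathrm{NLL}(w)=\mathbb E_P\,\ell(yw^\top\phi(x)).$$
Expectations in the next three theorems are over $\mathcal D$.

**Theorem 2.4 (Fast rates).** *If $\varepsilon\le1/5$, then*
$$\mathbb E\,\mathrm{OC}(q_{\rm probit})\le Cd/m.$$
*If $\varepsilon\le1/(5\log m)$, then for every $w\in\mathbb R^d$,*
$$\mathbb E\,\mathrm{NLL}(q_{\rm probit})-\mathrm{NLL}(w)\le\frac1m\left(\frac{\|w\|^2}{2\sigma_0^2}+Cd\log m\right).$$

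With $\sigma_0^2=1/(5R^2\log m)$, the excess loss is $O((d+B^2R^2)\log m/m)$ against all $\|w\|\le B$, for every $B$ at once. No choice of prior gives exact Bayesian prediction such a bound.

**Theorem 2.5 (No prior suffices).** *Let $\phi(x)=\mathrm{ReLU}(x)$ on $\mathbb R^2$. There are universal constants $c>0$ and $m_0$ with the following property. For every $m\ge m_0$ and every prior $\Pi$ on $\mathbb R^2$, there exist a distribution with $\|\phi(x)\|\le1$ and a vector $w$ with $\|w\|\le\log^2m$ such that*
$$\mathbb E\,\mathrm{NLL}(q_\Pi)-\mathrm{NLL}(w)\ge c/\sqrt m .$$

The prior may be hierarchical and may depend on $m$. On the same distributions, Theorem 2.4 gives $O(\log^5m/m)$.

To see the mechanism, take a confidently misclassified test point, with margin $b=yf_\mu(x)\ll0$ and small variance $v$. Had it been in the training set, its loss would have been lower by about $v$. This is the gap between test and training loss that the predictor must close.

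Gaussian integration closes only half of the gap, since $\mathbb E\,\sigma(b+\sqrt v\,\xi)\approx e^{b+v/2}$. The probit formula lowers the loss by about $\pi|b|v/16$, which closes all of it once $|b|$ exceeds a constant. Points with moderate $|b|$ contribute curvature to $H$, so their variances sum to $O(d)$.

This reasoning suggests a threshold at twice the Laplace covariance, and the next theorem confirms it.

**Theorem 2.6 (The missing factor is two).**

*(a) If $\tau>2$ and $\varepsilon\le\min\{1/5,\ \log(\tau/2),\ 2/(3\tau)\}$, then for every $w$,*
$$\mathbb E\,\mathrm{NLL}(q_\tau)-\mathrm{NLL}(w)\le\frac1m\left(\frac{\|w\|^2}{2\sigma_0^2}+4\tau d\right).$$

*(b) If $0\le\tau<2$, there are constants $c_\tau>0$ and $m_\tau$ such that the conclusion of Theorem 2.5 holds for $q_\tau$, with constant $c_\tau$, whenever $m\ge m_\tau$ and $m^{-1/4}\le\sigma_0^2\le c_\tau$.*

## 3. Related Work

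Work following Kristiadi et al. (2020) has mostly studied confidence along rays for a fixed training set. Eschenhagen et al. (2021) treat mixtures of Laplace approximations, and Kristiadi et al. (2021) obtain uniform limiting confidence by adding infinitely many features. These results do not bound the loss on test data. Bai et al. (2021) and Clarté et al. (2023) compute calibration errors in high-dimensional limits for Gaussian data models. Other work bounds the error of the Laplace approximation (Katsevich, 2023) or of closed-form predictives (Mucsányi et al., 2025). Our lower bounds show that removing these errors can remove the guarantee.

The closest result to Theorems 2.4 and 2.6(a) is the sample minmax predictor of Mourtada & Gaïffas (2022). It has excess loss $O((d+B^2R^2)/m)$, and so escapes the lower bound of Hazan et al. (2014) for point estimates. It solves two new logistic regressions for each test input. Our theorems attain its rate from a single fit, up to a logarithm for the probit formula and up to a constant for $q_\tau$. The proofs follow their use of exchangeability (see also Forster & Warmuth, 2002) and of self-concordance (Bach, 2010). Zhou & Levine (2021) proposed approximating such refits with a Gaussian posterior. Asymptotic comparisons of Bayesian and plug-in prediction under misspecification appear in Shimodaira (2000).

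Exact Bayesian logistic regression has logarithmic cumulative regret (Kakade & Ng, 2004; Foster et al., 2018; Di Gennaro et al., 2026), as does a specially designed Gaussian forecaster (Jézéquel et al., 2021). This gives fast rates after averaging the predictions over all sample sizes. Grünwald & Kotłowski (2011) asked for bounds at a single sample size. Theorem 2.5 shows that, for logistic regression, no prior lets one drop the averaging.

Other failures of Bayesian and exponential weighting under misspecification are known (Lecué & Mendelson, 2013; Grünwald & van Ommen, 2017). Our proof exploits what the latter authors call hypercompression, on a three-point distribution in the spirit of Hazan et al. (2014).

## 4. Toy Examples

We report no numerical experiments. The lower bounds rest on three explicit families of distributions.

### 4.1 Moderately Distant Inputs

Let $(x,y)=(\delta,-1)$ with probability $r=1/(4\delta)$, and $(x,y)=(1,+1)$ otherwise. Sampling noise in the number of distant points creates overconfidence of order $\sqrt{\delta/m}$. The probit formula removes an amount of order $\delta^2/m$. The two balance at $\delta\asymp m^{1/3}$, which explains the exponent in Theorem 2.2.

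### 4.2 Rare Far-away Inputs

Fix an input $x_0$, a number $s_0\neq0$ and a scale $\delta\ge m$. With probability $K/m$, let $(x,y)=(\delta x_0,-\operatorname{sign}s_0)$. Otherwise let $x=x_0$, with $y=+1$ with probability $\sigma(s_0)$. This is the example for Theorem 2.3.

### 4.3 Three Bounded Inputs

Put
$$B=\log^2m,\qquad r=\frac{\sigma(-1)}{2B},\qquad S=\sqrt{r(m+1)},$$
so that $BS\asymp\sqrt m\log m$. For $t\in[0,1]$, fixed $\zeta\in\mathbb R$ and large $m$, define $P_{t,\zeta}$ as follows.

| Type | $\phi(x)$ | $y$ | Probability |
|---|---|---|---|
| 0 | $(1,1)/B$ | $+1$ | $t/2$ |
| 1 | $(1,0)$ | $-1$ | $tr(1+\zeta/S)$ |
| 2 | $(0,1)$ | $-1$ | $tr(1-\zeta/S)$ |
| null | $(0,0)$ | $+1$ | the remainder |

The two competing last layers are
$$w_+=(\log m,\ B-\log m),\qquad w_-=(B-\log m,\ \log m).$$
Both have norm at most $B$ for large $m$. When $\zeta>0$, the vector $w_+$ is slightly better. Null points carry no information, so $t$ controls the effective sample size while $m$ and the prior stay fixed. This is the example for Theorems 2.5 and 2.6(b).

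## 5. Conclusion

The Laplace approximation with the probit formula controls overconfidence for every data distribution. With bounded features it also has a fast excess log-loss. Exact Bayesian prediction has neither guarantee, so replacing the formula by a more accurate integral can make the worst case worse.

The results have limits. They concern binary classification and the full Gauss–Newton matrix. Overconfidence is a signed average and does not certify individual predictions. Theorem 2.2 needs $m$ larger than $(pL)^2$, up to logarithms. Theorem 2.4 holds in expectation, for fixed features and a small prior variance. The case $\tau=2$ of Theorem 2.6 remains open.

## References

Anthony, M. and Bartlett, P. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

Bach, F. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

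Bai, Y., Mei, S., Wang, H., and Xiong, C. Don't just blame over-parametrization for over-confidence. *ICML*, 2021.

Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

Braverman, M., Chen, X., Kakade, S., Narasimhan, K., Zhang, C., and Zhang, Y. Calibration, entropy rates, and memory in language models. *ICML*, 2020.

Clarté, L., Loureiro, B., Krzakala, F., and Zdeborová, L. On double-descent in uncertainty quantification in overparametrized models. *AISTATS*, 2023.

Daxberger, E., Kristiadi, A., Immer, A., Eschenhagen, R., Bauer, M., and Hennig, P. Laplace Redux – effortless Bayesian deep learning. *NeurIPS*, 2021.

Di Gennaro, F., Chakraborty, S., and Zhivotovskiy, N. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.

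Eschenhagen, R., Daxberger, E., Hennig, P., and Kristiadi, A. Mixtures of Laplace approximations for improved post-hoc uncertainty in deep learning. arXiv:2111.03577, 2021.

Forster, J. and Warmuth, M. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 2002.

Foster, D., Kale, S., Luo, H., Mohri, M., and Sridharan, K. Logistic regression: the importance of being improper. *COLT*, 2018.

Grünwald, P. and Kotłowski, W. Bounds on individual risk for log-loss predictors. *COLT* (open problem), 2011.

Grünwald, P. and van Ommen, T. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 2017.

Hazan, E., Koren, T., and Levy, K. Logistic regression: tight bounds for stochastic and online optimization. *COLT*, 2014.

Hein, M., Andriushchenko, M., and Bitterwolf, J. Why ReLU networks yield high-confidence predictions far away from the training data and how to mitigate the problem. *CVPR*, 2019.

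Jézéquel, R., Gaillard, P., and Rudi, A. Mixability made efficient: fast online multiclass logistic regression. *NeurIPS*, 2021.

Kakade, S. and Ng, A. Online bounds for Bayesian algorithms. *NIPS*, 2004.

Katsevich, A. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262, 2023.

Kristiadi, A., Hein, M., and Hennig, P. Being Bayesian, even just a bit, fixes overconfidence in ReLU networks. *ICML*, 2020.

Kristiadi, A., Hein, M., and Hennig, P. An infinite-feature extension for Bayesian ReLU nets that fixes their asymptotic overconfidence. *NeurIPS*, 2021.

Lecué, G. and Mendelson, S. On the optimality of the aggregate with exponential weights for low temperatures. *Bernoulli*, 2013.

MacKay, D. The evidence framework applied to classification networks. *Neural Computation*, 1992.

Mourtada, J. and Gaïffas, S. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.

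Mucsányi, B., Da Costa, N., and Hennig, P. Rethinking approximate Gaussian inference in classification. arXiv:2502.03366, 2025.

Shimodaira, H. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 2000.

Spiegelhalter, D. and Lauritzen, S. Sequential updating of conditional probabilities on directed graphical structures. *Networks*, 1990.

Zhou, A. and Levine, S. Amortized conditional normalized maximum likelihood. *ICML*, 2021.

## Appendix A. Proofs

We write $Pg$ and $P_mg$ for the population and empirical means of a function $g$. Split $\chi=\chi^+-\chi^-$, where
$$\chi^+(t)=|t|\,\sigma(|t|)\,1\{t<0\},\qquad \chi^-(t)=t\,\sigma(-t)\,1\{t>0\}\le1/e.$$
Since $\chi'(t)=-\sigma(-t)(1-t\sigma(t))$, the function $\chi$ is 2-Lipschitz, decreasing on $(-\infty,0]$ and increasing on $[2,\infty)$. We also use the elementary bounds
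$$\frac{\kappa v}{2(1+\kappa v)}\le1-\frac1{\sqrt{1+\kappa v}}\le\frac{\kappa v}2\le\frac v5\qquad(v\ge0).\tag{5}$$

### A.1 Proof of Proposition 2.1

Let $a=yf_\mu(x)$ denote the margin. Taking the inner product of the stationarity condition with $w$ gives
$$P_m\chi(a)=-\lambda\|w\|^2/m,\qquad\text{hence}\qquad P_m\chi^+(a)+\lambda\|w\|^2/m=P_m\chi^-(a)\le1/e.\tag{6}$$
Let $\bar w$ equal $w$ on the last-layer coordinates and zero elsewhere, so that $f_\mu(x)=J(x)^\top\bar w$. Since $t^2\sigma'(t)\le t^2e^{-|t|}\le4/e^2$,
$$\bar w^\top\Sigma^{-1}\bar w=\sum_i\sigma'(a_i)a_i^2+\|w\|^2/\sigma_0^2\le(4/e^2+1/e)\,m\le m.$$
The Cauchy–Schwarz inequality now gives $f_\mu(x)^2\le m\,v(x)$. ∎

### A.2 Proof of Theorem 2.2

We use two standard facts.

* **Sign patterns.** Any $N$ polynomials of degree at most $D$ in $k$ variables produce at most $(4eND)^k$ patterns of "positive" and "not positive". This follows from Anthony & Bartlett (1999, Theorem 8.3) when $N\ge k$, and is trivial otherwise.
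* **Relative deviations.** Suppose that a class of sets induces at most $\mathcal S$ subsets on any $2m$ points, and put $\eta=4\log(4\mathcal S/\rho')/m$. With probability at least $1-\rho'$, every set $A$ in the class satisfies $P(A)\le P_m(A)+\sqrt{\eta P(A)}$ (Boucheron et al., 2005, Theorem 5.1). This implies $P(A)\le P_m(A)+\sqrt{\eta P_m(A)}+\eta$.

**Step 1: uniform convergence.** Let $\mathcal A_1$ consist of the sets $\{yf_\theta(x)<t\}$. Let $\mathcal A_2$ consist of the sets
$$\big\{yf_\theta(x)>0,\ \ f_\theta(x)^2>s^2\big(1+\kappa\nabla_\theta f_\theta(x)^\top M\,\nabla_\theta f_\theta(x)\big)\big\}$$
and their complements, where $\theta$, $s$ and the $p\times p$ matrix $M$ are arbitrary. Padding $\Sigma$ with zeros shows that $\mathcal A_2$ contains every set $\{yz(x)>s\}$ with $s\ge0$.

We count as in Bartlett et al. (2019). Fix $2m$ points. Once the activation patterns of the earlier layers at these points are fixed, the pre-activations of the next layer are at most $2mp$ polynomials of degree at most $L$ in $\theta$. So there are at most $(8empL)^{p(L-1)}$ activation patterns.

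Within each pattern, $f_\theta$ and its gradient are polynomials in $\theta$. Membership in a set of $\mathcal A_1$ is then decided by $2m$ polynomials in $p+1$ variables. For $\mathcal A_2$ it is decided by $4m$ polynomials in $p^2+p+1$ variables. All degrees are at most $2L+1$. Since $\Gamma\le1$ implies $pL\le m$, the two classes satisfy
$$\log\mathcal S_1\le CpL\log m,\qquad \log\mathcal S_2\le C(pL+p^2)\log m.$$

Apply the second fact to each class with $\rho'=\rho/2$. With probability at least $1-\rho$, and with $\eta=C\Gamma/\sqrt m$,
$$P(A)\le P_m(A)+\sqrt{\eta P_m(A)}+\eta\quad(A\in\mathcal A_1),\qquad |P(A)-P_m(A)|\le C\Gamma\quad(A\in\mathcal A_2).\tag{7}$$
The rest of the upper bound is deterministic on this event, which gives the simultaneous statement.

**Step 2: misclassified points.** Define
$$\bar a=\frac a{\sqrt{1+\kappa a^2/m}},\qquad X=\chi^+(\bar a).$$
Proposition 2.1 gives $\chi^+(yz)\le X$, and clearly $X\le|\bar a|\le2\sqrt m$. For $a<0$,
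$$|a|/|\bar a|=(1-\kappa\bar a^2/m)^{-1/2}\ge1+X^2/(6m).$$
Together with $\sigma(|a|)\ge\sigma(|\bar a|)$, this yields
$$\chi^+(a)\ge X+X^3/(6m),\tag{8}$$
which also holds trivially for $a\ge0$.

The variable $X$ is a continuous non-increasing function of $a$. So for $s\ge0$ the set $\{X>s\}$ is empty or belongs to $\mathcal A_1$. Put $\hat p(s)=P_m(X>s)$. For any $\alpha>0$,
$$\sqrt{\eta\hat p(s)}\le\Big(\alpha+\frac{s^2}{2m}\Big)\hat p(s)+\frac{\eta}{4(\alpha+s^2/(2m))}.$$
Integrate (7) over $0\le s\le2\sqrt m$, using $\int_0^\infty(\alpha+s^2/(2m))^{-1}ds=\frac\pi2\sqrt{2m/\alpha}$. This gives
$$PX\le P_m\Big[X+\frac{X^3}{6m}\Big]+\alpha P_mX+\eta\sqrt{m/\alpha}+2\eta\sqrt m .$$
By (8), the first term is at most $P_m\chi^+(a)$. By (6) and (8), $P_mX\le1$. Choosing $\alpha=\Gamma^{2/3}$, we obtain
$$P\chi^+(yz)\le P_m\chi^+(a)+C\Gamma^{2/3}.\tag{9}$$

**Step 3: correctly classified points.** We have $\chi^-(t)=\int_0^\infty(\chi^-)'(s)\,1\{t>s\}\,ds$ and $\int_0^\infty|(\chi^-)'|\le2/e$. So (7) gives
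$$P\chi^-(yz)\ge P_m\chi^-(yz)-C\Gamma.$$

For $a>0$ we have $0<yz\le a$, and (5) yields
$$\chi^-(a)-\chi^-(yz)\le(a-yz)\,\sigma(-a)\le a\,\sigma(-a)\min\{1,v/5\}.$$
If $a\le\log m$, the right side is at most $\sigma'(a)\,v\log m$, because $\sigma(-a)\le2\sigma'(a)$. Otherwise it is at most $ae^{-a}\le(\log m)/m$. Since $\sum_i\sigma'(a_i)v(x_i)=\operatorname{tr}(\Sigma H)\le p$,
$$P\chi^-(yz)\ge P_m\chi^-(a)-\frac{(p+1)\log m}m-C\Gamma.$$
Subtract this from (9) and use (4) and $P_m\chi(a)\le0$. The upper bound follows.

**Step 4: sharpness.** Take the distribution of Section 4.1 with $\delta=c_1m^{1/3}$, and let $\hat r$ be the empirical frequency of the distant point. Then $\hat r\delta\to1/4$ in probability. The convex training objective, divided by $m$, therefore converges to $\ell(w)+\max\{w,0\}/4$, whose unique minimizer is $\log3$. So with probability tending to one, $1\le\mu\le2$ and $\Sigma\le C/m$.

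By (5), the probit formula changes the logit by at most $C/m$ at $x=1$ and by at most $C\delta^3/m$ at $x=\delta$. Also $P_m\chi(a)=-\mu^2/m$ by (6). Hence
$$\mathrm{OC}(q_{\rm probit})\ge(r-\hat r)\big(\chi(-\delta\mu)-\chi(\mu)\big)-C\delta^2/m .$$
The second factor in the product is at least $\delta/2$. By the central limit theorem, $r-\hat r\ge\sqrt{r/m}$ with probability tending to $\Pr(\xi\ge1)>0.15$. On these events,
$$\mathrm{OC}(q_{\rm probit})\ge(\sqrt{c_1}/4-Cc_1^2)\,m^{-1/3}.$$
Take $c_1$ small. ∎

### A.3 Proof of Theorem 2.3

Put $s=f_\theta(x_0)$, with $x_0=1$ in case (b). In both cases $f_\theta(\delta x_0)=\delta s$. In case (a), choose $s_0\ne0$ in the support of the prior law of $s$. We treat $s_0>0$, the other sign being symmetric. In case (b), choose $s_0=1$.

Use the distribution of Section 4.2. The training set contains no far-away point with probability tending to $e^{-K}$. Condition on this event.

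The average training loss is then a convex function of $s$. It converges locally uniformly, in probability, to a strictly convex function minimized at $s_0$. Fix $\omega>0$. There are $c_\omega>0$ and a neighborhood $U$ of $s_0$ such that, with probability tending to one, the average loss on $\{|s-s_0|\ge\omega\}$ exceeds its supremum on $U$ by at least $2c_\omega$. Since $U$ has positive prior mass, for large $m$,
$$\Pr(|s-s_0|\ge\omega\mid\mathcal D)\le e^{-c_\omega m}.\tag{10}$$
In case (b), the Gaussian law of $s$ has mean tending to $s_0$ and variance $O(1/m)$. So it also satisfies (10), for some $c_\omega>0$.

By (10), the predicted probability of $y=+1$ at $x_0$ tends to the true probability $\sigma(s_0)$. This input therefore contributes $o(1)$ to the overconfidence.

At $\delta x_0$, take $\omega=s_0/2$. The predicted probability of $y=-1$ is at most
$$e^{-c_\omega m}+e^{-\delta s_0/2}\le2e^{-2cm},\qquad 2c=\min\{c_\omega,s_0/2\}.$$
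The entropy is at most $\log2$, so this input contributes at least $(K/m)(2cm-2\log2)=2cK-o(1)$. This proves the claim.

For $q_0$, the loss at $\delta x_0$ is at least $\delta s_0/2$ with probability tending to one, and $\delta/m$ can be chosen arbitrarily large. ∎

### A.4 Proofs of Theorems 2.4 and 2.6(a)

Take $m+1$ points and write $\psi_i=y_i\phi(x_i)$. Let $\mu$ be the MAP estimate from all of them. Fix an index $i$, which we often drop from the notation. Let $\mu'$ and $\Sigma'$ be the MAP estimate and Laplace covariance from the other $m$ points. Define
$$a=\mu^\top\psi,\quad b=\mu'^\top\psi,\quad v=\psi^\top\Sigma'\psi\le\varepsilon,\quad u=\sigma(-b)^2v,\quad h=\sigma'(b)\,v .$$
Let $I$ be the increase in the minimum of the MAP objective when point $i$ is added.

**Lemma A.1.** *The following inequalities hold.*

*(i) $0\le a-b\le e^{\varepsilon}\sigma(-b)\,v$.*

*(ii) $e^{-3\varepsilon}u\le\ell(b)-\ell(a)\le e^\varepsilon u$.*

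*(iii) $0\le I-\ell(a)\le e^{2\varepsilon}u/2$.*

*(iv) $\sum_{i=1}^{m+1}h_i\le e^{3\varepsilon}d$.*

*Proof.* Let $\Psi$ be the objective without point $i$, and let $\bar H$ be its average Hessian on the segment from $\mu'$ to $\mu$. Stationarity of both estimates gives
$$\bar H(\mu-\mu')=\sigma(-a)\psi.$$
Since $\bar H\succeq\sigma_0^{-2}\mathrm{Id}$, we have $\|\mu-\mu'\|\le\sigma_0^2R$. So every margin changes by at most $\varepsilon$ along the segment. Because $|(\log\sigma')'|\le1$, the Hessians of $\Psi$ at any two points of the segment agree up to a factor $e^{\pm\varepsilon}$ in the semidefinite order.

It follows that $a-b=\sigma(-a)\psi^\top\bar H^{-1}\psi$ lies between $e^{-\varepsilon}\sigma(-a)v$ and $e^{\varepsilon}\sigma(-a)v$. Also $e^{-\varepsilon}\sigma(-b)\le\sigma(-a)\le\sigma(-b)$. This proves (i).

By convexity, $\sigma(-a)(a-b)\le\ell(b)-\ell(a)\le\sigma(-b)(a-b)$. This proves (ii).

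For (iii), note that $I-\ell(a)=\Psi(\mu)-\Psi(\mu')\ge0$. By Taylor's theorem this is at most
$$\tfrac12e^\varepsilon(\mu-\mu')^\top\bar H(\mu-\mu')=\tfrac12e^\varepsilon\sigma(-a)(a-b)\le\tfrac12e^{2\varepsilon}u.$$

For (iv), let $H$ and $\Sigma$ be computed from all $m+1$ points. Then
$$\Sigma^{-1}=\nabla^2\Psi(\mu)+\sigma'(a)\psi\psi^\top\preceq(e^\varepsilon+\varepsilon/4)\,\Sigma'^{-1}\preceq e^{2\varepsilon}\Sigma'^{-1}.$$
Hence $h\le e^{3\varepsilon}\sigma'(a)\psi^\top\Sigma\psi$. Summing over $i$ gives at most $e^{3\varepsilon}\operatorname{tr}(\Sigma H)\le e^{3\varepsilon}d$. ∎

For $\varepsilon\le1/5$, the lemma, identity (6) and the optimality of $\mu$ give
$$\sum_ih_i\le2d,\qquad\sum_i\chi(a_i)\le0,\qquad\sum_i\ell(a_i)\le\sum_i\ell(w^\top\psi_i)+\frac{\|w\|^2}{2\sigma_0^2}.\tag{11}$$
By exchangeability, the expected test loss after $m$ points equals the expected average of the $m+1$ leave-one-out losses. The same is true of the overconfidence. It therefore suffices to compare each leave-one-out prediction with the margin $a$.

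**Proof of Theorem 2.4.** Let $\tilde z=b/\sqrt{1+\kappa v}$ be the leave-one-out probit margin. Since $v\le\varepsilon\le1/5$, inequality (5) and Lemma A.1(i) give
$$|b|v/6\le|b-\tilde z|\le|b|v/5,\qquad0\le a-b\le4v/3.$$

*Case $b\le-8$.* Here $a\le b+4v/3\le\tilde z\le0$. Hence $\ell(\tilde z)\le\ell(a)$ and $\chi(\tilde z)\le\chi(a)$.

*Case $|b|<8$.* Here $|a-\tilde z|\le3v\le3h/\sigma'(8)$. Both $\ell$ and $\chi$ are 2-Lipschitz, so $\ell(\tilde z)\le\ell(a)+Ch$ and $\chi(\tilde z)\le\chi(a)+Ch$.

*Case $b\ge8$.* Here $2\le b/2\le\tilde z\le a$, so $\chi(\tilde z)\le\chi(a)$. For the loss, assume $\varepsilon\le1/(5\log m)$. If $b>2\log m$, then $\ell(\tilde z)\le e^{-b/2}\le1/m$. Otherwise $b-\tilde z\le1$ and $a-\tilde z\le bv/2\le v\log m$. Using $e^{-b}\le4\sigma'(b)$, we get
$$\ell(\tilde z)-\ell(a)\le e^{-\tilde z}(a-\tilde z)\le4e\,h\log m .$$

In all three cases $\chi(\tilde z)\le\chi(a)+Ch$. Under the stronger condition on $\varepsilon$, we also have $\ell(\tilde z)\le\ell(a)+Ch\log m+1/m$. Average over $i$, apply (11), and take expectations. ∎

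The next lemma measures what Gaussian integration achieves.

**Lemma A.2.** *Let $Q=-\log\mathbb E\,\sigma(b+\sqrt{\tau v}\,\xi)$. Then $Q\ge\ell(b)-\tau u/2$. If $\tau v\le2/3$, then also $Q\le\ell(b)-\tau u/2+2\tau h$.*

*Proof.* Put $g=\sigma(-b)$ and $V=\tau v$. Let $X$ equal $g$ with probability $1-g$, and $g-1$ otherwise. Then $\mathbb EX=0$, $\mathbb EX^2=\sigma'(b)$, and $M(s):=\mathbb Ee^{sX}\ge1$. A direct calculation gives $\sigma(b+s)=\sigma(b)e^{gs}/M(s)$. Completing the square,
$$e^{-Q}=\sigma(b)\,e^{g^2V/2}\ \mathbb E\big[1/M(gV+\sqrt V\xi)\big].$$
The last expectation is at most one, which proves the lower bound on $Q$.

By Jensen's inequality, the same expectation is at least the reciprocal of $\mathbb E\exp(gVX+VX^2/2)$. The exponent is at most $\frac32V|X|\le1$ in absolute value. Using $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathbb E\exp(gVX+VX^2/2)\le1+(V/2+9V^2/4)\,\sigma'(b)\le1+2\tau h.$$
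This proves the upper bound. ∎

**Proof of Theorem 2.6(a).** Since $e^\varepsilon\le\tau/2$, Lemmas A.1(ii) and A.2 give $Q\le\ell(a)+2\tau h$. Average over $i$, apply (11), and take expectations. ∎

### A.5 Proofs of Theorems 2.5 and 2.6(b)

We use the distributions $P_{t,\zeta}$ of Section 4.3. Null points affect neither the posterior nor the Laplace approximation. They cost $\log2$ under every predictor considered and under every $w$. We therefore omit them from all losses.

Let $N=(N_0,N_1,N_2)$ be the type counts among $m+1$ draws, and let $N^-$ be the counts among the first $m$. Define
$$\Lambda_N(w)=N_0\,\ell\Big(\frac{w_1+w_2}B\Big)+N_1\ell(-w_1)+N_2\ell(-w_2),\qquad G_\pm(N)=\Lambda_N(w_\pm)-\inf_w\Lambda_N(w).$$
Since $t\,\partial_tP_{t,\zeta}=P_{t,\zeta}-P_{0,\zeta}$, the product rule gives, for every function $\Phi$ of the counts,
$$t\,\frac d{dt}\,\mathbb E\,\Phi(N)=(m+1)\,\mathbb E\big[\Phi(N)-\Phi(N^-)\big].\tag{12}$$

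**Lemma A.3.** *Fix $\zeta\in\mathbb R$ and $t_0\in(0,1]$. The following hold under $P_{t,\zeta}$ as $m\to\infty$.*

*(i) $\mathbb E\min\{G_+,G_-\}=o(BS)$, uniformly for $t\in[t_0,1]$.*

*(ii) For fixed $t>0$, both $\mathbb E(G_+-G_-)_+$ and $\mathbb EG_+$ equal $(\gamma(t,\zeta)+o(1))BS$, where $\gamma(t,\zeta)=\mathbb E(\sqrt{2t}\,\xi-2t\zeta)_+$.*

*Proof.* (i) Put $N_*=\min\{N_1,N_2\}$ and $k(\omega)=N_0\ell(\omega)+BN_*\omega$. Since $\ell(-w_1)+\ell(-w_2)\ge\max\{w_1+w_2,0\}$,
$$\inf_w\Lambda_N(w)\ge\inf_{\omega\ge0}k(\omega)\ge0.$$
Since $\ell(-s)\le s+1/m$ for $s\ge\log m$,
$$\min_\pm\Lambda_N(w_\pm)\le k(1)+|N_1-N_2|\log m+2 .$$
We have $\mathbb E|N_1-N_2|\log m=O(S\log m)=o(BS)$. It remains to bound $k(1)-\inf_{\omega\ge0}k(\omega)$.

Let
$$Y=k'(1)=B(N_*-tS^2)-\sigma(-1)\big(N_0-t(m+1)/2\big).$$
Then $\mathbb EY^2=O(B^2S^2+m)=O(Bm)$. Consider the event on which $N_0\ge t_0m/4$ and $|Y|<\sigma'(2)N_0$. By Chebyshev's inequality, its complement has probability $O(B/m)$.

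On the event, $k''\ge\sigma'(2)N_0$ on $[0,2]$, and the minimizer of $k$ lies in that interval. So the gap is at most $Y^2/(2\sigma'(2)N_0)$, which contributes $O(B)$ in expectation. Off the event, the gap is at most $k(1)\le B(m+1)$, which contributes $O(B^2)$. Both contributions are $o(BS)$, uniformly for $t\in[t_0,1]$.

(ii) We have $G_+-G_-=(N_2-N_1)B'$, where $B'=\ell(\log m-B)-\ell(-\log m)$ and $B'/B\to1$. By the Lindeberg theorem, $(N_2-N_1)/S$ converges in law to $\sqrt{2t}\,\xi-2t\zeta$. Its second moments are bounded, so the means of the positive parts converge. Finally, $G_+=(G_+-G_-)_+ +\min\{G_+,G_-\}$, and (i) applies. ∎

From now on, $\zeta\ge2$ is a large constant and $t_0=\zeta^{-2}$. With $c_0=\mathbb E(\sqrt2\,\xi-2)_+>0$,
$$\gamma(t_0,\zeta)=c_0/\zeta,\qquad\gamma(t,\zeta')\le e^{-t\zeta'^2}\le e^{-\zeta^2/2}\quad\text{for }t\in[1/2,1],\ \zeta'\ge\zeta.\tag{13}$$
Swapping types 1 and 2 exchanges $G_+$ with $G_-$ and $\zeta$ with $-\zeta$.

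For the predictor $q$ under study, define
$$\Delta=(m+1)\max_{t\in[0,1],\,\pm}\big(\mathbb E\,\mathrm{NLL}(q)-\mathrm{NLL}(w_\pm)\big),$$
where the training and test data come from $P_{t,\pm\zeta}$. Taking $t=0$ shows that $\Delta\ge0$. In both proofs it suffices to show that $\Delta\ge c\sqrt m$.

**Proof of Theorem 2.5.** Let
$$F(N)=-\log\int e^{-\Lambda_N(w)}\,\Pi(dw),\qquad D_\pm(N)=F(N)-\Lambda_N(w_\pm),$$
and let $A(t)=\mathbb ED_+(N)$ under $P_{t,\zeta}$. The loss of $q_\Pi$ on the last point is $F(N)-F(N^-)\ge0$. Hence (12) gives
$$tA'(t)\le\Delta.\tag{14}$$

*Step 1: the cumulative loss is small.* Put $t_1=1/(m+1)$ and $\bar F(t)=\mathbb EF(N)$. A draw from $P_{t,\zeta}$ is a draw from $P_{1,\zeta}$ with probability $t$, and is null otherwise. So by (12), $\bar F'(t)$ is the mean, under the law $\mathrm{Bin}(m,t)$, of a nonnegative sequence that does not depend on $t$.

For $t\le t_1$, each probability of $\mathrm{Bin}(m,t)$ is at most $e$ times the corresponding probability of $\mathrm{Bin}(m,t_1)$. Moreover, at $t=t_1$ we have $\mathbb E\Lambda_N(w_+)\le\ell(1)/2+2r(B+1)\le1$. Therefore
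$$A(t_1)\le\bar F(t_1)\le e\,t_1\bar F'(t_1)\le e(\Delta+1).$$
Integrating (14) from $t_1$ to $1$ yields
$$A(1)\le\Delta':=e(\Delta+1)+\Delta\log(m+1).$$
The same argument gives $\mathbb ED_-\le\Delta'$ under $P_{1,-\zeta}$.

*Step 2: on a subsample, the mixture competes with both $w_+$ and $w_-$.* For any count vectors $N$ and $N'$, we have $F(N+N')\ge F(N)+\inf_w\Lambda_{N'}(w)$. This gives $D_\pm(N)\le D_\pm(N+N')+G_\pm(N')$, and also $D_\pm+G_\pm\ge0$. Consequently,
$$(D_\pm(N))_+\le D_\pm(N+N')+G_\pm(N+N')+G_\pm(N').\tag{15}$$

On the three non-null types,
$$P_{1,\zeta}=P_{t_0,\zeta}+P_{1-t_0,\zeta},\qquad P_{1,-\zeta}=P_{t_0,\zeta}+P_{1-t_0,-\zeta'},\qquad\zeta'=\zeta\,\frac{1+t_0}{1-t_0}.$$
Mark each non-null draw at random according to the summand it came from. The counts from $P_{1,\pm\zeta}$ then split as $N+N'$. Here $N$ has the law of the counts under $P_{t_0,\zeta}$, and $N'$ has the law of the counts under the second summand.

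Take expectations in (15). By Step 1, Lemma A.3(ii) and (13), both signs satisfy
$$\mathbb E(D_\pm(N))_+\le\Delta'+(2e^{-\zeta^2/2}+o(1))BS\qquad\text{under }P_{t_0,\zeta}.$$
Now $F\le\min_\pm\Lambda_N(w_\pm)+(D_+)_++(D_-)_+$. Subtract $\Lambda_N(w_+)$, take expectations and use Lemma A.3(ii) again to obtain
$$A(t_0)\le2\Delta'-\big(c_0/\zeta-4e^{-\zeta^2/2}-o(1)\big)BS .$$

*Step 3: this gain is lost by the time $t=1$.* Since $D_+\ge-G_+$, we have $A(1)\ge-(e^{-\zeta^2/2}+o(1))BS$. By (14), $A(1)\le A(t_0)+\Delta'$ for large $m$. Combining these with Step 2,
$$3\Delta'\ge\big(c_0/\zeta-5e^{-\zeta^2/2}-o(1)\big)BS .$$
Fix $\zeta$ with $c_0/\zeta>5e^{-\zeta^2/2}$. None of the $o(1)$ terms depends on $\Pi$. Since $BS\asymp\sqrt m\log m$, it follows that $\Delta\ge c\sqrt m$ for all $m\ge m_0$. ∎

**Proof of Theorem 2.6(b).** Here $R=1$ and $\varepsilon=\sigma_0^2$. Put $\beta=1-\tau/2\in(0,1]$. If $\varepsilon$ is small enough in terms of $\tau$, then $e^{-3\varepsilon}-\tau/2\ge\beta e^{2\varepsilon}/2$. Lemma A.2 and Lemma A.1(ii) and (iii) then bound the leave-one-out loss of $q_\tau$ from below:
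$$Q\ge\ell(a)+(e^{-3\varepsilon}-\tau/2)\,u\ge\beta I+(1-\beta)\,\ell(a).\tag{16}$$

This time let
$$F(N)=\min_w\Big[\Lambda_N(w)+\frac{\|w\|^2}{2\sigma_0^2}\Big],\qquad A(t)=\mathbb E\big[F(N)-\Lambda_N(w_+)\big]\quad\text{under }P_{t,\zeta}.$$
We have
$$\inf_w\Lambda_N(w)\le F(N)\le\min_\pm\Lambda_N(w_\pm)+B^2/(2\sigma_0^2),$$
and $B^2/\sigma_0^2\le m^{1/4}\log^4m=o(BS)$. By Lemma A.3(i),
$$A(t)=-\mathbb EG_++o(BS)\qquad\text{uniformly on }[t_0,1].\tag{17}$$

For the last point, $I=F(N)-F(N^-)$, so (12) applies to it. By exchangeability, $(m+1)\,\mathbb E\,\ell(a)$ is the expected total training loss, which is at least $\mathbb E\inf_w\Lambda_N(w)$. Taking expectations in (16) and using (17), we find that on $[t_0,1]$,
$$\Delta\ge\beta tA'(t)-(1-\beta)\,\mathbb EG_+=\beta tA'(t)+(1-\beta)A(t)+o(BS).$$

With $\alpha=(1-\beta)/\beta\ge0$, this gives $(t^\alpha A(t))'\le(\Delta+o(BS))/(\beta t)$. Integrate over $[t_0,1]$, and evaluate $A$ at the endpoints by (17), Lemma A.3(ii) and (13):
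$$\frac{2\log\zeta}\beta\,\Delta\ \ge\ A(1)-t_0^\alpha A(t_0)-o(BS)\ \ge\ \big(c_0\zeta^{-2\alpha-1}-e^{-\zeta^2/2}-o(1)\big)BS .$$
Choose $\zeta$ so large, in terms of $\tau$, that $c_0\zeta^{-2\alpha-1}>e^{-\zeta^2/2}$. Then $\Delta$ is at least a positive multiple of $\sqrt m\log m$ for large $m$, which proves the claim. ∎
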